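# Counting the facets of the lot-sizing polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest number of facets of an $n$-period lot-sizing polytope, up to a factor $2^{O(\log^* n)}$ in the exponent. The number is $2^{n^{2-o(1)}}$, whereas a 0–1 polytope of the same dimension has only $2^{O(n\log n)}$ facets. The lower bound holds already for single node flow sets with arbitrarily close capacities. On other instances it holds for the liftings of a single bottleneck cover inequality. With constant capacity the largest number of facets is $2^{\Theta(n\log n)}$. Both bounds are cases of one estimate in terms of the number of distinct subset sums of the capacities.

## 1. Introduction

In the capacitated lot-sizing problem, known demands for one product must be met over $n$ periods. Production in a period requires a setup and is limited by a capacity, and any surplus is carried as inventory. Since this structure recurs in production planning models, much work has gone into describing the convex hull of its solutions.

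A complete description is known in the uncapacitated case (Barany et al. [3]). Another is known for the single node flow set with equal capacities (Padberg et al. [15]). Both have $2^{O(n)}$ inequalities. For constant capacity, Pochet and Wolsey [17] give the $2^{O(n)}$ inequalities of the $(k,\ell,S,I)$ class, which do not suffice. For general capacities there are lifted flow covers [10], surrogate flow covers [16], inequalities from continuous and dynamic knapsack sets [13, 14], and path covers [1].

Our starting point is the study of Atamtürk and Muñoz [2], who introduce bottleneck cover inequalities and lift them approximately. They point to two obstacles. The exact lifting function is hard to characterize, and the constant-capacity polytope appears to have further facets that are hard to write down.

Each of the explicit families above has $2^{O(n\log n)}$ members. For a 0–1 problem this size is never an obstacle to completeness, however hard the problem. A $d$-dimensional 0–1 polytope has $O((d-2)!)$ facets (Fleiner et al. [7]), a bound that Castillo and Ferroni [6] show to be nearly tight. Here we ask how large a complete description of the lot-sizing polytope must be, and prove the following.

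1. The polytope has at most $2^{O(n^2)}$ facets, and it can have $2^{n^2/2^{O(\log^* n)}}$. This occurs with a single demand and capacities within a factor $1+\varepsilon$ of each other, for any $\varepsilon>0$ (Theorems 1 and 2).
2. A single bottleneck cover inequality can have $2^{n^2/2^{O(\log^* n)}}$ facet-defining liftings (Theorem 3).
3. With constant capacity, the largest number of facets lies between $n^{(1-o(1))n}$ and $n^{O(n)}$ (Theorem 4).
4. If the capacities have at most $D$ distinct subset sums, where $n+1\le D\le 2^n$, the logarithm of the largest number of facets is $n\log D$ up to a factor $2^{O(\log^* n)}$ (Theorem 5).

We know of no earlier lower bound beyond $2^{O(n\log n)}$ for these polytopes. The closest results concern planar projections. Carstensen [5] constructs parametric 0–1 programs with $2^{\Omega(\sqrt n)}$ breakpoints, and Kortenkamp et al. [12] project a 0–1 polytope onto exponentially many points of a parabola. We borrow the parabola. The additional work is to produce it from one knapsack constraint in almost linearly many variables, and to turn every tuple of its edges into a facet.

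We write $[i,k]=\{j\in\mathbb Z:i\le j\le k\}$ and $v(Q)=\sum_{i\in Q}v_i$. Logarithms have base 2, and $\log^* n$ is the number of times the logarithm must be applied to bring $n$ to at most 1.

We use the bottleneck flow model of [2],

$$
F=\{(x,y)\in\{0,1\}^n\times\mathbb R^n_+:\ y([1,i])\le u_i,\ \ y_i\le a_ix_i,\ \ i\in[1,n]\}.
$$

Periods are numbered backward in time. The variables $x_i$ and $y_i$ are setup and production, $a_i$ is the capacity, and $u_i$ is the total demand of the last $i$ periods. Inventories are affine functions of $y$ and have been eliminated. The initial inventory is free; Remark 2 treats the case in which it is zero. Period $i$ is *open* if $x_i=1$ and *closed* otherwise. When $u_1=\dots=u_n$, $F$ is the single node flow set.

Section 2 treats general capacities. Section 3 treats constant capacity and the range in between. Section 4 draws consequences and lists what remains open.

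## 2. Polyhedral analysis

**Assumptions.** We assume $a_i>0$ for all $i$ and $0=u_0<u_1\le\dots\le u_n$.

The number of subset sums, $D(a)=|\{a(Q):Q\subseteq[1,n]\}|$, then lies between $n+1$ and $2^n$. We start with three standard facts. The volume argument in the third is the one Bárány used for 0–1 polytopes; see [18].

**Proposition 1.**

1. *$\mathrm{conv}(F)$ has dimension $2n$.*
2. *A face of a polytope has no more facets than the polytope.*
3. *A $d$-dimensional polytope with vertices in $\{0,\dots,M\}^d$ has at most $2^{d+1}d!\,M^d$ faces.*

*Proof.* For part 1, $F$ contains $0$, $(e_i,0)$ and $(e_i,\delta e_i)$ for every unit vector $e_i$ and small $\delta>0$. For part 2, every facet of a face is the intersection of that face with a facet of the polytope.

For part 3, triangulate the polytope using its vertices. Each simplex has volume at least $1/d!$, so there are at most $d!\,M^d$ simplices. Every face of the polytope has the same affine hull as a face of one of them. □

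### 2.1. An upper bound

We cut solutions into regeneration intervals, as Florian and Klein [8] do.

**Definition 1.** Let $0\le k<l\le n+1$ and $I=[k+1,\min\{l,n\}]$. A *$(k,l)$-piece* is a vector $(x,y)\in\{0,1\}^n\times\mathbb R^n_+$ that vanishes outside $I$ and satisfies

$$
y_i\le a_ix_i,\qquad u_k+y([k+1,i])\le u_i,\qquad i\in I,
$$

together with the following condition, in which period $i$ is called *fractional* if $0<y_i<a_i$.

- If $l\le n$, then $u_k+y(I)=u_l$ and at most one period is fractional.
- If $l=n+1$, then no period is fractional.

The *type* of the piece is $(k,l,j,y_j)$ if $j$ is fractional, and $(k,l)$ if no period is.

A fractional value equals $u_l-u_k-a(Q)$ for some set $Q$. Hence there are at most $(n+2)^3D(a)$ types.

Any sum of pieces along a sequence $0=k_0<k_1<\dots<k_h=n+1$ lies in $F$. Conversely, every vertex of $\mathrm{conv}(F)$ is such a sum. To see this, cut the vertex at all $k$ with $y([1,k])=u_k$. Two fractional periods between consecutive cuts could exchange production in either direction, and a fractional period after the last cut could be raised or lowered. Neither is possible at a vertex.

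**Theorem 1.** *The polytope $\mathrm{conv}(F)$ has at most $n^{O(n)}D(a)^{3n+1}$ facets. In particular it has at most $2^{O(n^2)}$ facets.*

*Proof.* We give each facet a short label that determines it.

Let $\pi x+\mu y\le\pi_0$ define a facet. There are numbers $v_0=0,v_1,\dots,v_{n+1}$ with $v_{n+1}-v_0\le\pi_0$ and

$$
\pi x+\mu y\le v_l-v_k\qquad\text{for every $(k,l)$-piece }(x,y). \tag{1}
$$

Indeed, these are difference constraints. They are solvable unless some sequence of pieces from $0$ to $n+1$ has total value above $\pi_0$, which validity excludes.

Call a piece *tight* if it satisfies (1) with equality. Each vertex of the facet is a sum of tight pieces. Now regard the equalities of the tight pieces as a homogeneous system in $3n+1$ unknowns $(\pi',\mu',v'_1,\dots,v'_{n+1})$. Every solution satisfies $\pi'x+\mu'y=v'_{n+1}$ on the facet, and $(\pi,\mu,v)$ is a solution. So the system determines the hyperplane of the facet.

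Choose $3n+1$ tight pieces, with repetition if necessary, whose equations span the system. Let $\tau_1,\dots,\tau_{3n+1}$ be their types.

The *code* of a piece is $(x,\chi)\in\{0,1\}^{2n}$, where $\chi_i=1$ exactly when $y_i=a_i$. Within one type, the code determines the piece, and $\pi x+\mu y$ equals a constant plus the inner product of the code with

$$
c=(\pi,\mu_1a_1,\dots,\mu_na_n).
$$

Let $K_\tau$ be the convex hull of the codes of type $\tau$. The tight pieces of type $\tau_i$ are exactly those whose codes maximize $c$ over $K_{\tau_i}$.

Let $K$ be the Minkowski sum of $K_{\tau_1},\dots,K_{\tau_{3n+1}}$ and the unit cube of $\mathbb R^{2n}$. Label the facet by $\tau_1,\dots,\tau_{3n+1}$ and the face of $K$ on which $c$ is maximized. A face of a Minkowski sum determines the corresponding faces of the summands. The label therefore determines all tight pieces of the chosen types, and hence the facet.

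The polytope $K$ is full-dimensional, with vertices in $\{0,\dots,3n+2\}^{2n}$. By Proposition 1 the number of labels is at most

$$
\big((n+2)^3D(a)\big)^{3n+1}\,2^{2n+1}(2n)!\,(3n+2)^{2n}. \qquad □
$$

### 2.2. Squaring with linear equations

A knapsack constraint can carry any number of linear equations. Only the number of variables matters in what follows.

**Definition 2.** A *$k$-bit squaring system* is a system of linear equations with integer coefficients in binary variables. These include $\xi_0,\dots,\xi_{k-1}$ and $\eta_0,\dots,\eta_{2k-1}$. As the variables range over the solutions, the pair

$$
X=\sum_i2^i\xi_i,\qquad V=\sum_i2^i\eta_i
$$

must range over exactly the pairs with $X\in[0,2^k-1]$ and $V=X^2$. Let $\sigma(k)\ge 3k$ be the least number of variables in such a system.

For binary variables, the equation

$$
\alpha+\beta=2\gamma+\delta \tag{2}
$$

holds if and only if $\gamma=\alpha\beta$ and $\delta=\alpha+\beta-2\alpha\beta$. Expanding $X^2$ therefore gives $\sigma(k)=O(k^2)$. We improve this by applying the classical modular method of multiplication recursively. The recurrence has the same form as that of Fürer [9].

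**Lemma 1.** *There is a constant $\kappa>1$ such that $\sigma(k)\le k\,\kappa^{\log^*k}$ for all $k\ge2$.*

*Proof.* By Chebyshev's estimates there is a constant $c$ such that the primes $p\le ck$ have product at least $4^k$. There are $O(k/\log k)$ of them. Since $V$ and $X^2$ both lie in $[0,4^k-1]$, they are equal if and only if they are congruent modulo each of these primes.

Let $h=\lceil\log(2ck^2)\rceil$. For each such prime, the linear forms

$$
X_p=\sum_i(2^i\bmod p)\,\xi_i,\qquad V_p=\sum_i(2^i\bmod p)\,\eta_i
$$

take values below $2^h$ and are congruent to $X$ and $V$ modulo $p$. Introduce a new $h$-bit squaring system with input $X'_p$ and output $V'_p$, and two new $2h$-bit numbers $A_p$ and $B_p$. Impose

$$
X'_p=X_p,\qquad V'_p-V_p=p\,(A_p-B_p).
$$

For given $\xi$ and $\eta$, these equations can be satisfied if and only if $V\equiv X^2\pmod p$. Taken over all the primes, they form a $k$-bit squaring system. Hence

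$$
\sigma(k)\le 3k+O(k/\log k)\,(\sigma(h)+4h).
$$

Since $h=O(\log k)$, this gives $\sigma(k)/k\le C\,\sigma(h)/h$ for an absolute constant $C$. For large $k$, two applications of the map $k\mapsto h$ give a number below $\log k$. So at most $2\log^*k$ applications bring $k$ below a constant. □

The next lemma is the usual aggregation of equations [4].

**Lemma 2.** *Let $Z\subseteq\{0,1\}^m$ be the nonempty solution set of a system of linear equations with integer coefficients, and let $\varepsilon>0$. There are positive integers $w_1,\dots,w_{2m},b$ with $\max w_i\le(1+\varepsilon)\min w_i$ such that*

$$
\{(z,\mathbf 1-z):z\in Z\}=\{z'\in\{0,1\}^{2m}:wz'=b\}.
$$

*Proof.* Write the given equations and the equations $z'_i+z'_{m+i}=1$ as $E_1=\dots=E_r=0$, with $E_i$ affine. They imply that $E_{r+1}=\sum_iz'_i-m$ vanishes.

Let the integer $M$ exceed every $|E_i|$ on the cube. Then $\sum_iM^iE_i=0$ only if all $E_i$ vanish, because the first nonzero one would be divisible by $M$. In this single equation every variable has coefficient $M^{r+1}(1+O(1/M))$. Take $M$ large. □

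### 2.3. The single node flow set

Fix $k\ge2$, and put $N=2^k$ and $G=N^2$. We construct a 0–1 set $Z$ with two affine functions $L$ and $Y$. The value $L(z)$ will be the room left for further production, and the points $(L(z),Y(z))$ will include $N$ points of a parabola. Each further period can then choose any edge of the parabola.

A squaring system alone would give many valid inequalities, but they need not define facets. We add two switches to remedy this.

Take a smallest $k$-bit squaring system. Append a $2k$-bit number $W$ and the equation $W=V-X$, and let $\omega$ denote a solution of the enlarged system. Add two free binary variables $\alpha$ and $\beta$. Using (2), form the product of $\alpha$ with each bit of $V$, the product of $\beta$ with each bit of $W$, and the product $\alpha\beta$.

Let $Z$ be the resulting solution set, with points $z(\omega,\alpha,\beta)$. It has $\sigma(k)+10k+4\le5\sigma(k)$ coordinates. Each coordinate is independent of at least one of $\omega$, $\alpha$, $\beta$. Consequently

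$$
z(\omega,1,1)-z(\omega,1,0)-z(\omega,0,1)+z(\omega,0,0)\quad\text{does not depend on }\omega. \tag{3}
$$

The functions

$$
Y=\alpha V+G\alpha\beta,\qquad L=G+Y-\beta W
$$

are affine in $z$, with integer coefficients. On $Z$ they take the following values.

| $(\alpha,\beta)$ | $L$ | $Y$ |
|---|---|---|
| $(0,0)$ | $G$ | $0$ |
| $(0,1)$ | $G-X^2+X$ | $0$ |
| $(1,0)$ | $G+X^2$ | $X^2$ |
| $(1,1)$ | $2G+X$ | $G+X^2$ |

In particular $0\le L\le3G$ and $Y\ge\max\{0,L-G\}$ on $Z$. For $q\in[0,N-2]$ define the line

$$
\ell_q(t)=(2q+1)(t-2G)+G-q(q+1).
$$

Note that $\ell_q(0)<0$ and $\ell_0(t)=t-G$. In the first three rows of the table $L\le2G$, so $\ell_q(L)\le L-G\le Y$. In the last row

$$
Y-\ell_q(L)=(X-q)(X-q-1)\ge0. \tag{4}
$$

Thus $\ell_q(L)\le Y$ on all of $Z$.

For a finite set $T$ and a number $U\ge3G$, let

$$
P=\mathrm{conv}\{(z,x,y)\in Z\times\{0,1\}^T\times\mathbb R_+^T:\ y(T)\le L(z),\ \ y_j\le Ux_j,\ j\in T\}.
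$$

**Proposition 2.** *Fix $j_0\in T$. For every vector $(q_j)\in[0,N-2]^T$ with $q_{j_0}=0$, the inequality*

$$
\sum_{j\in T}\big((2q_j+1)y_j+\ell_{q_j}(0)\,x_j\big)\le Y(z) \tag{5}
$$

*defines a facet of $P$. Different vectors give different facets.*

*Proof.* (*Validity*) If all of $T$ is closed, (5) reads $0\le Y(z)$. Otherwise let $q$ be the largest $q_j$ over the open periods. All intercepts are negative, so the left side is at most $\ell_q(y(T))\le\ell_q(L(z))\le Y(z)$.

(*Dimension*) The following points satisfy (5) with equality:

(a) $z=z(\omega,0,\beta)$, with all of $T$ closed;

(b) $z=z(\omega,\alpha,0)$, with only $j_0$ open and $y_{j_0}=L(z)$;

(c) $z=z(\omega,1,1)$ with $X\in\{q_j,q_j+1\}$, with only $j$ open and $y_j=L(z)$.

The face is proper, since (5) is strict at $z(\omega,1,1)$ when all of $T$ is closed.

Let $g(z)+\sum_j(\mu_jy_j+\pi_jx_j)$ vanish on the face, with $g$ affine. After adding a multiple of the slack of (5), we may assume $\mu_{j_0}=0$. We show that the function then vanishes on $P$, which proves that the face is a facet.

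By (a), $g$ vanishes at every $z(\omega,0,\beta)$. The points (b) with $\alpha=0$ give $\pi_{j_0}=0$. Those with $\alpha=1$ then show that $g$ vanishes at every $z(\omega,1,0)$. By (3), $g(z(\omega,1,1))$ is now independent of $\omega$, and it is zero by (c) with $j=j_0$. So $g$ vanishes on $Z$. Finally, for each $j$ the points (c) give two different values of $y_j$, whence $\mu_j=\pi_j=0$.

(*Distinctness*) If two vectors differ in coordinate $j$, then by (4) some point (c) of one is not tight for the other. □

**Theorem 2.** *Let $k\ge2$, $n>10\sigma(k)$ and $\varepsilon>0$. There are integer data with*

$$
u_1=\dots=u_n,\qquad \max_i a_i\le(1+\varepsilon)\min_i a_i,\qquad D(a)\le(n+1)2^{10\sigma(k)},
$$

*for which $\mathrm{conv}(F)$ has at least $(2^k-1)^{\,n-10\sigma(k)-1}$ facets. In particular, for all large $n$ there is a single node flow set with capacities within a factor $1+\varepsilon$ whose convex hull has $2^{n^2/2^{O(\log^*n)}}$ facets.*

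*Proof.* By Lemma 2 we may identify $Z$ with $\{z\in\{0,1\}^m:wz=b\}$, where $m\le10\sigma(k)$ and the $w_i$ are within a factor $1+\varepsilon/2$. Write $L(z)=L_0-\sum_il_iz_i$ with integer coefficients. Put $T=[m+1,n]$ and

$$
a_i=Kw_i+l_i\ \ (i\le m),\qquad a_j=a_1\ \ (j\in T),\qquad u_1=\dots=u_n=Kb+L_0.
$$

Choose the integer $K$ so large that $K>|L|$ on $\{0,1\}^m$, all capacities are at least $3G$, and the capacities are within a factor $1+\varepsilon$. Clearly $D(a)\le(n+1)2^m$.

Restrict to the face $y_i=a_ix_i$, $i\le m$, and write $z=(x_1,\dots,x_m)$. The flow constraint becomes

$$
K(wz-b)+y(T)\le L(z).
$$

Hence $wz\le b$ is valid on this face. Imposing $wz=b$ gives a face of $\mathrm{conv}(F)$ that is affinely isomorphic to $P$, with $U=a_1$. Propositions 1 and 2 give the count.

For the last statement take $k=\lfloor n/(20\kappa^{\log^*n})\rfloor$. Then $10\sigma(k)\le n/2$ by Lemma 1, and the logarithm of the count is at least $(k-1)(n/2-1)$. □

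*Remark 1.* With equal capacities, flow covers and the trivial inequalities describe the convex hull of the single node flow set [15]. It then has at most $2^n+O(n)$ facets. An arbitrarily small relative change in the capacities can thus raise the exponent from linear to almost quadratic.

### 2.4. Lifting bottleneck covers

We now show that the same growth occurs in the lifting problem of [2].

Let $S=[1,p]$ and $T=[p+1,n]$. Take numbers $\lambda_1\ge\dots\ge\lambda_p>\lambda_{p+1}=0$ and $\rho_1,\dots,\rho_p>0$, with $\rho_1$ the largest of the $\rho_i$. Put

$$
a_i=\rho_i+\lambda_i,\quad u_i=u_{i-1}+\rho_i+\lambda_{i+1}\quad(i\in S),\qquad u_j=u_p\quad(j\in T).
$$

Then $u_{i-1}+a([i,p])-u_p=\lambda_i$ for $i\in[1,p+1]$, and $u_p=\rho_1+a([2,p])$. The bottleneck cover inequality of $S$, as defined in [2], is

$$
y(S)+\sum_{i\in S}\rho_i(1-x_i)\le u_p. \tag{6}
$$

For $0\le t\le u_p$, let $\Phi(t)$ be the least slack of (6) over the feasible values of the variables in $S$ when $y(T)=t$.

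**Proposition 3.** *We have*

$$
\Phi(t)=\min_{Q\subseteq[2,p]}\max\{t-\rho_1-\rho(Q),\ \lambda(Q)\}. \tag{7}
$$

*Moreover, (6) is tight at $2p$ affinely independent points of $F$ in which $T$ is closed.*

*Proof.* Let $R$ be the set of closed periods in $S$, and first let $t=0$. Filling the periods greedily in increasing order shows that the largest value of $y(S)$ is

$$
\min_{0\le h\le p}\{u_h+a([h+1,p]\setminus R)\}=u_p+\min_{0\le h\le p}\{\lambda_{h+1}-a(R\cap[h+1,p])\}.
$$

This is the min–max formula of [2]. For $R=\emptyset$ it equals $u_p$.

Otherwise let $i=\min R$. For $h<i$ the term in the last braces is at least $\lambda_i-a(R)$, with equality at $h=i-1$. For $h\ge i$ it is at least $a_i-a(R)$, which is larger. So the largest value of $y(S)$ is $u_p+\lambda_i-a(R)$.

A positive $t$ only adds the constraint $y(S)\le u_p-t$. The least slack for given $R$ is therefore $t$ if $R=\emptyset$, and otherwise

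$$
\max\{t-\rho(R),\ \lambda(R\setminus\{i\})\}.
$$

Replacing $i$ by $1$, or $\emptyset$ by $\{1\}$, does not increase the slack. This proves (7).

For the tight points, open all of $S$ and put $y_i=a_i-\delta_i$, where $\delta(S)=\lambda_1$ and $\delta_2,\dots,\delta_p$ are small and positive. These points are feasible and tight, and they include $p$ affinely independent ones. The cases $R=\{i\}$ with $t=0$ give $p$ more. □

**Theorem 3.** *Let $k\ge2$ and $n>2\sigma(k)+1$. There is an instance in which one bottleneck cover inequality has at least $(2^k-1)^{\,n-2\sigma(k)-1}$ liftings that define distinct facets of $\mathrm{conv}(F)$. For large $n$ and suitable $k$, this number is $2^{n^2/2^{O(\log^*n)}}$.*

*Proof.* Apply Lemma 2 to a smallest $k$-bit squaring system. This gives an equation $wz=b$, whose variables we index by $[2,p]$ with $p=2\sigma(k)+1$. Write $X=\sum_iX_iz_i$ and $V=\sum_iV_iz_i$. With $N=2^k$, the coefficients are nonnegative and satisfy $\sum_iX_i<N$ and $\sum_iV_i<N^2$.

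Put $K=6N^2$ and, for $i\in[2,p]$,

$$
\lambda_i=Kw_i+4NX_i+V_i,\qquad \rho_i=Kw_i+2NX_i-V_i.
$$

Then $\lambda_i\ge\rho_i>0$ and $a_i=2Kw_i+6NX_i$. Number the variables so that $\lambda_i$ is nonincreasing. Put $\lambda_1=\lambda_2$ and $\rho_1=H=\max\{12N^2,\rho_2,\dots,\rho_p\}$. Give every period of $T$ the capacity $A=H+2Kb+6N^2$.

For $q\in[0,N-2]$ let

$$
\mu_q=\frac{4N+2q+1}{6N},\qquad \psi_q(t)=Kb-q(q+1)+\mu_q(t-H-2Kb).
$$

Note that $2/3<\mu_q<1$. We claim that every vector $(q_j)\in[0,N-2]^T$ gives a facet

$$
y(S)+\sum_{i\in S}\rho_i(1-x_i)+\sum_{j\in T}\big(\mu_{q_j}y_j+\psi_{q_j}(0)\,x_j\big)\le u_p. \tag{8}
$$

If all of $T$ is closed, (8) holds because $\Phi\ge0$.

(*One open period in $T$*) We show that $\psi_q(t)\le\max\{t-H-\rho(Q),\lambda(Q)\}$ for all $Q\subseteq[2,p]$ and $t\le A$.

If $w(Q)>b$, then $\lambda(Q)\ge Kb+K\ge\psi_q(A)$, and we are done. Otherwise observe that the right side minus the left side is smallest at $t=H+a(Q)$. There it equals

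$$
K(b-w(Q))(2\mu_q-1)+V(Q)-(2q+1)X(Q)+q(q+1).
$$

If $w(Q)<b$, this is at least $K/3-2N^2=0$. If $w(Q)=b$, then $V(Q)=X(Q)^2$, and it equals $(X(Q)-q)(X(Q)-q-1)\ge0$.

The last case also shows that $\psi_q(t)=\Phi(t)$ at the two values $t=H+2Kb+6NX$ with $X\in\{q,q+1\}$. Both are at most $\min\{A,u_p\}$.

(*Several open periods in $T$*) Averaging the two terms in (7) gives $\Phi(t)\ge(t-H)/2$, because $\lambda_i\ge\rho_i$ for $i\ge2$. Since $1/2<\mu_q<1$, we also have $\psi_q(t)\le(t-H)/2+3N^2$ for $t\le A$. If $h\ge2$ periods of $T$ are open and $t=y(T)$, their contribution to (8) is therefore at most

$$
t/2-h(H/2-3N^2)\le t/2-H+6N^2\le(t-H)/2\le\Phi(t).
$$

Thus (8) is valid. It is tight at the $2p$ points of Proposition 3. For each $j\in T$ it is also tight at two points that have different values of $y_j$ and in which $j$ is the only open period of $T$. These $2n$ points are affinely independent, so (8) defines a facet.

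No two inequalities (8) are proportional, so the facets are distinct. For the last statement choose $k$ as in Theorem 2. □

The approximate lifting of [2] offers $O(n)$ choices for each pair of variables. On these instances it finds a vanishing fraction of the facet-defining liftings.

## 3. Special cases

### 3.1. Constant-capacity case

If all capacities are equal, then $D(a)=n+1$, and Theorem 1 allows only $n^{O(n)}$ facets. We show that this order is attained. The construction lifts a mixing inequality (Günlük and Pochet [11]) with periods placed in the middle of the horizon.

Let $p\ge2$ and $r\ge1$, and write $f_i=i(i+1)/2$. Define thresholds

$$
\theta_i=f_i,\qquad \theta_{p+i}=f_i+i,\qquad i\in[1,p].
$$

They interlace: $0<\theta_1<\theta_{p+1}<\theta_2<\dots<\theta_p<\theta_{2p}$. Let $c=\theta_{2p}$, and let the common capacity be $a=c+1$.

There are $n=4p+r+1$ periods, in the following order: period 1; blocks $1,\dots,p$; a set $T$ of $r$ periods; blocks $p+1,\dots,2p$. Each block has two periods. Put $u_1=a$ and $u_j=pa+c$ for $j\in T$. The two periods of block $h$ have right-hand sides $ha+c-\theta_h$ and $ha+c$. The resulting vector $u$ is nondecreasing.

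Restrict to the face on which $x_1=1$ and $y_i=ax_i$ for all block periods. Since $c<a$, at most $h$ periods are then open in the first $h$ blocks. Requiring equality for every $h$ gives a smaller face $P'$, on which each block has exactly one open period.

Let $z_h$ be the setup variable of the first period of block $h$, and put $s=c-y_1$. Substitution shows that $P'$ is affinely isomorphic to the convex hull of the solutions of

$$
\begin{aligned}
&s\ge\theta_hz_h\quad(h\le p),\qquad s-y(T)\ge\theta_hz_h\quad(h>p),\\
&s\le c,\qquad 0\le y_j\le ax_j\quad(j\in T),\qquad z,x\text{ binary}.
\end{aligned} \tag{9}
$$

**Proposition 4.** *For every vector $(q_j)\in[1,p-1]^T$, the inequality*

$$
\sum_{i=1}^p(z_i+i\,z_{p+i})+\sum_{j\in T}\Big(\frac{q_j}{q_j+1}\,y_j-\frac{q_j}{2}\,x_j\Big)\le s \tag{10}
$$

*defines a facet of $P'$. Different vectors give different facets.*

*Proof.* (*Validity*) Take a solution of (9) and put $t=y(T)$. Let $\alpha$ be the largest $i\le p$ with $z_i=1$, let $\beta$ be the largest $i$ with $z_{p+i}=1$, and let $q$ be the largest $q_j$ over the open periods of $T$. Each is taken to be zero if there is no such index.

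Then $s\ge f_\alpha$ and $s-t\ge f_\beta+\beta$. The left side of (10) is at most

$$
B=\alpha+f_\beta+\frac{q}{q+1}\,t-\frac q2.
$$

If $\alpha\le\beta$, then $B\le\beta+f_\beta+t\le s$. Otherwise let $d=\alpha-\beta\ge1$. Using $f_\alpha-f_\beta=d\beta+f_d$, we get

$$
\begin{aligned}
(q+1)(s-B)&=s+q(s-t)+f_q-(q+1)(\alpha+f_\beta)\\
&\ge f_\alpha-f_\beta+q\beta-(q+1)\alpha+f_q\\
&=(d-1)\beta+\tfrac12(d-q)(d-q-1)\ \ge\ 0.
\end{aligned}
$$

(*Dimension*) Close all of $T$, let $s$ be zero or a threshold, and set $z_h=1$ exactly when $\theta_h\le s$. This gives $2p+1$ affinely independent tight points.

For each $j\in T$ and $d\in\{q_j,q_j+1\}$, open only $j$ in $T$ and put $y_j=s=f_d$. Set $z_1=\dots=z_d=1$ and all other $z_h=0$. This gives two more tight points for each $j$.

Altogether there are $2p+1+2r$ affinely independent tight points, as many as there are variables in (9). The point with $s=c$ and all other variables zero is not tight. Hence the convex hull of (9) is full-dimensional and (10) defines a facet. No two inequalities (10) are proportional. □

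*Example 1.* For $p=3$ and $r=2$ we have $a=10$, $T=\{8,9\}$ and

$$
u=(10,18,19,26,29,33,39,39,39,47,49,54,59,60,69).
$$

The choice $(q_8,q_9)=(1,2)$ gives the following facet of the face $P'$:

$$
y_1+x_2+x_4+x_6+\tfrac12y_8-\tfrac12x_8+\tfrac23y_9-x_9+x_{10}+2x_{12}+3x_{14}\le9.
$$

**Theorem 4.** *The largest number of facets of a constant-capacity lot-sizing polytope with $n$ periods is at least $n^{(1-o(1))n}$ and at most $n^{O(n)}$.*

*Proof.* Propositions 1 and 4 give at least $(p-1)^{n-4p-1}$ facets. Take $p=\lceil n/\log n\rceil$. The upper bound is Theorem 1. □

*Remark 2.* Zero initial inventory corresponds to the face $y([1,n])=u_n$, so the upper bounds carry over. The lower bounds of Theorems 2 and 4 carry over with one extra period. Give period $n+1$ the capacity of the periods in $T$, put $u_{n+1}=u_n$, and fix $x_{n+1}=1$. On the faces used above, the slack of the last constraint never exceeds this capacity, so $y_{n+1}$ can absorb it.

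### 3.2. Capacities with few subset sums

Let $\nu(n,D)$ be the largest number of facets of $\mathrm{conv}(F)$ over all instances with $n$ periods and $D(a)\le D$.

**Theorem 5.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and $n+1\le D\le2^n$,*

$$
\frac{n\log D}{C^{\log^*n}}\ \le\ \log\nu(n,D)\ \le\ C\,n\log D.
$$

*Proof.* The upper bound follows from Theorem 1, since $D>n$. If $D<(n+1)^2$, the lower bound follows from Theorem 4.

Otherwise apply Theorem 2 with $k=\lfloor(\log D)/(20\kappa^{\log^*n})\rfloor$, which is at least 2 for large $n$. Lemma 1 gives $10\sigma(k)\le\frac12\log D\le n/2$. The instance therefore has at most $(n+1)\sqrt D\le D$ subset sums and at least $2^{(k-1)(n/2-1)}$ facets. □

*Remark 3.* We have $D(a)=n^{O(1)}$ if the capacities take a bounded number of distinct values, or if they are integers bounded by a polynomial in $n$. In both cases the polytope has at most $n^{O(n)}$ facets, whatever the demands.

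## 4. Conclusions

The worst-case number of facets of the lot-sizing polytope is governed by the number of subset sums of its capacities. Its logarithm has order $n\log n$ for constant capacity and is almost quadratic in general.

This limits the form of any complete description in the original variables, without any complexity assumption. Suppose that each inequality of a family is determined by the data and a label. If the family is complete for general capacities, its labels need $n^{2-o(1)}$ bits. Thus, for any fixed $\delta>0$, even $n^{1-\delta}$ subsets or orderings of the periods cannot serve as labels. For constant capacity the labels need $(1-o(1))\,n\log n$ bits. Hence no extension of the $(k,\ell,S,I)$ inequalities indexed by a bounded number of subsets can be complete. These statements concern the worst case, and they do not restrict extended formulations.

Two questions remain open. The first is whether the factor $2^{O(\log^*n)}$ can be removed. It enters only through Lemma 1, so a squaring system with $O(k)$ variables would give the exact order $2^{\Theta(n^2)}$. The second is an explicit description for constant capacity. Theorem 4 gives the size of such a description up to a constant factor in the exponent, but it does not list the inequalities.
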